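# Identification of a monotone transfer function with unknown input distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model $Y_t=g(Z_t)$ is studied with $g$ an unknown strictly increasing function and $Z_t$ a short-range dependent linear process whose filter and innovation distribution are also unknown. The filter is assumed invertible but need not be causal. It is proved that, if the output is not i.i.d. and its support is an interval, then its law determines $g$ and the law of the input up to location and scale. Neither of these two conditions can be dropped. Non-Gaussian inputs have their filter identified up to a delay, whatever the support. The proof shows that a monotone map between two linear processes also maps their periodic versions onto each other. A strongly consistent estimator of $g$ that does not use the input distribution is constructed as well.

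## 1 Introduction and assumptions

### 1.1 Introduction

This article is concerned with the model
$$Y_t=g(Z_t),\qquad Z_t=\sum_{j\in\mathbb Z}a_j\epsilon_{t-j},\tag{1}$$
where $g$ is strictly increasing, the $\epsilon_t$ are i.i.d., and only $Y_t$ is observed. Zhang, Politis, Liu and Pan [1] estimate $g(x)$ by the sample quantile of $Y$ at level $F(x)$, where $F$ is the distribution function of $Z_t$. They therefore need to know the distribution of a variable that is never seen. For i.i.d. input this is unavoidable, since any continuous $F$ fits the data. We show that dependent input removes the need: the ranks of the data determine $F$ up to location and scale. Three examples explain the question.

**Example 1.** A sensor with unknown response $g$ records an ARMA signal. The orders, the coefficients and the noise distribution are unknown. Can the sensor be calibrated without a reference signal?

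**Example 2.** In signal processing, (1) is called a Wiener system. Taleb, Solé and Jutten [2] invert it blindly, by searching for a monotone function and a filter that turn $Y$ into an i.i.d. sequence. Does this criterion have false solutions?

**Example 3.** Ordinal time series analysis [3] keeps only the probabilities of the events $\{Z_{\sigma(1)}<\dots<Z_{\sigma(m)}\}$, for permutations $\sigma$. How much of a linear process do these probabilities retain?

For known $g$, uniqueness of the filter of a non-Gaussian linear process is classical [4, 5]. For unknown $g$, the usual remedy is to fix the input family, as in the Gaussian approach of [6]. If all candidate filters and their inverses are causal, one can instead condition on the past and argue as for transformation models in regression [7]. That argument fails for general filters.

The method of [2] treats (1) as a post-nonlinear mixture of infinitely many sources. Identifiability of such mixtures has been studied for finitely many sources, by differentiating log-densities [8, 9, 10] or by examining the boundary of the support [11]. Those results do not apply to (1), because a finite block of observations involves more innovations than observations. I know of no earlier proof of identifiability for (1) with general filters.

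The main new step is Theorem 1, which shows that a monotone equivalence of linear processes survives periodization. The idea of comparing two measures along periodic sequences comes from the theory of Gibbs states [12]. Here the densities may vanish or jump, the innovations may be heavy-tailed, and $g$ may grow arbitrarily fast. We then solve the periodic problem, starting from the two finite-dimensional techniques just mentioned.

Section 2 gives the reduction to periodic data. Section 3 proves identification, with the main result in Theorem 4. Section 4 constructs the estimator, Section 5 gives examples, and Section 6 concludes.

### 1.2 Frequently used notations and assumptions

**Assumption A1.** The innovations have a bounded density $f$ of locally bounded variation, and $E|\epsilon_0|^\alpha<\infty$ for some $\alpha\in(0,1]$.

**Assumption A2.** The filter $a$ has a convolution inverse $w$, and
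$$\sum_j(1+|j|)(|a_j|^\alpha+|w_j|^\alpha)<\infty .$$

**Assumption A3** (used only in Corollary 2 and Theorem 5). The total variation $\mathrm{TV}(f)$ is finite.

**Assumption B.** Two processes $Z$ and $\tilde Z$ satisfy A1 and A2 and have the same ordinal pattern probabilities, and $Z$ is not i.i.d.

Objects belonging to $\tilde Z$ carry a tilde. The pattern probabilities agree whenever $g(Z)$ and $\tilde g(\tilde Z)$ have the same law for strictly increasing $g,\tilde g$.

A1 is weaker than the condition on innovations in [1]. A2 asks for faster decay than [1] and for invertibility, but not for causality. It holds for every ARMA filter without zeros or poles on the unit circle. It implies $\epsilon=w*Z$ almost surely, and
$$\sum_j|j|^{1/\alpha}(|a_j|+|w_j|)<\infty.\tag{2}$$

| Notation | Meaning |
|---|---|
| $F,\ p$ | Distribution function and density of $Z_0$ |
| $I,\ S$ | The sets $\{0<F<1\}$ and $\{p>0\}$ |
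| $O$ | The open set of points near which $f$ is essentially bounded away from 0 |
| $A(\omega),\ W(\omega)$ | $\sum a_je^{-ij\omega}$ and $\sum w_je^{-ij\omega}=1/A(\omega)$ |
| $a^{(N)},\ w^{(N)}$ | Periodized filters, such as $a^{(N)}_j=\sum_la_{j+lN}$ |
| $A_N,\ W_N$ | The mutually inverse circulant matrices $(a^{(N)}_{t-k})$ and $(w^{(N)}_{k-t})$, indexed modulo $N$ |
| $\Omega_N$ | The open set $A_NO^N\subset\mathbb R^N$ |
| $h$ | $\tilde F^{-1}\circ F$ on $I$, extended by $-\infty$ to the left and $+\infty$ to the right |

By A1, $f=0$ almost everywhere off $O$. Functions act on vectors and sequences coordinatewise. A *tap* is a nonzero filter coefficient.

By rescaling and reindexing the innovations, we always arrange that $\sum a_j=1$ and that $A$ has winding number zero.

## 2 Reduction to periodic data

We begin with two lemmas.

**Lemma 1.** Suppose A1 and A2, and that $a$ has at least two taps. Fix $e^\circ\in O$.

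1. $p$ is bounded and continuous, and the lengths of the components of $S$ are bounded below.
2. $\Omega_N\subset S^N$ for all $N$.
3. Each $x\in S$ equals $(a*e)_0$ for a sequence $e$ in $O$ with only finitely many terms different from $e^\circ$. For all large $N$, some $z\in\Omega_N$ has $z_0=x$.

*Proof.* Write $Z_0=a_j\epsilon_{-j}+R$ with $a_j\ne0$. Since $R$ has a density, $p$ is the convolution of a bounded function with an integrable one. Moreover
$$S=a_jO+\operatorname{supp}R.$$
This proves part 1.

The tails of the series for $R$ tend to zero in probability. So $\operatorname{supp}R$ contains $\sum_{i\ne j}a_ie_{-i}$ for every bounded sequence $e$ in $O$, and the sequences eventually equal to $e^\circ$ give a dense subset. As $O$ is open, part 2 and the first claim of part 3 follow.

For the last claim, repeat a long central block of $e$ periodically. Then $z_0\to x$ as $N\to\infty$, and a small change of $e_{-j}$ makes $z_0=x$. ∎

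**Lemma 2.** Suppose B. Then $h(Z)$ has the law of $\tilde Z$, and each of $a,w,\tilde a,\tilde w$ has at least two taps. Put
$$S_0=\{x\in S:F(x)\in\tilde F(\tilde S)\},$$
and define $\tilde S_0$ symmetrically. Then $S\setminus S_0$ and $\tilde S\setminus\tilde S_0$ are locally finite in $I$ and $\tilde I$, and $h$ is a $C^1$ diffeomorphism of $S_0$ onto $\tilde S_0$.

*Proof.* Ties have probability zero. By the ergodic theorem, $F(Z_t)=\lim n^{-1}\sum_{s=1}^n1\{Z_s\le Z_t\}$. Hence $F(Z)$ and $\tilde F(\tilde Z)$ have the same law, which gives the first claim. A filter with one tap, or whose inverse has one tap, would make both processes i.i.d.

By Lemma 1, $F$ is a $C^1$ diffeomorphism of $S$ onto the complement of a locally finite subset of $(0,1)$. The same holds for $\tilde F$, and the remaining claims follow. ∎

We may therefore take $\tilde Z=h(Z)$ and $\tilde\epsilon=\tilde w*\tilde Z$ on one probability space.

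We use Baxter's theorem [13] in the following form. *If $a\in\ell^1$, and $A$ has no zeros and winding number zero, then $T_M=(a_{t-k})_{t,k=1}^M$ is invertible for all large $M$, and $\|T_M^{-1}\|_{\ell^\infty\to\ell^\infty}\le C_0$ uniformly in these $M$.*

**Theorem 1.** Suppose B. For every $N\ge1$,
$$h\big(A_N(\epsilon_1,\dots,\epsilon_N)\big)\overset d=\tilde A_N(\tilde\epsilon_1,\dots,\tilde\epsilon_N).$$
In particular, $h(\epsilon_0)\overset d=\tilde\epsilon_0$.

*Proof.* We estimate, in both representations, the probability that the process follows a periodic sequence for a long time.

For large $M$ we have $C_0^{-1}\le|\det T_M|^{1/M}\le\|a\|_1$, and similarly for $\tilde T_M$. Let $M\to\infty$ through multiples of $N$ along which
$$|\det T_M/\det\tilde T_M|^{N/M}\to\gamma\in(0,\infty).$$
Extend $z\in S_0^N$ periodically, and put $e=w*z$ and $\tilde e=\tilde w*h(z)$. For almost every $z$, $f$ is continuous at each $e_k$ and $\tilde f$ is continuous at each $\tilde e_k$. For such $z$ we shall prove
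$$\prod_{k=1}^Nf(e_k)\le\gamma\prod_{k=1}^N\tilde f(\tilde e_k)h'(z_k).\tag{3}$$

Exchanging the two processes gives the reverse inequality. By Lemmas 1 and 2, the two laws in the theorem then have proportional densities, so they are equal.

To prove (3), assume that all $f(e_k)$ are positive, and fix $0<\vartheta<\min_k f(e_k)$. Choose $r>0$ so that $f\ge f(e_k)-\vartheta$ within distance $2r$ of $e_k$, and $\tilde f\le\tilde f(\tilde e_k)+\vartheta$ within distance $2r$ of $\tilde e_k$. Then choose $\delta>0$ with $2C_0\delta\le r$ and
$$h(z_t+\delta)-h(z_t-\delta)\le\min\Big\{2\delta(h'(z_t)+\vartheta),\ \frac r{2\|\tilde w\|_1}\Big\}\quad\text{for all }t.\tag{4}$$
Let $\Lambda=\{1,\dots,M\}$, and let $d(t)$ be the distance from $t$ to $\Lambda$. No constant below depends on $M$.

*Step 1: control outside the block.* We construct an event $G_M$, determined by $(\epsilon_k)_{k\notin\Lambda}$ and with probability bounded below, on which almost surely:

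- (a) $\big|\sum_{k\notin\Lambda}a_{t-k}(\epsilon_k-e_k)\big|\le\delta$ for all $t\in\Lambda$;
- (b) if $\max_{k\in\Lambda}|\epsilon_k-e_k|\le r$, then $|h(Z_t)|\le C_1d(t)^{1/\tilde\alpha}$ for all $t\notin\Lambda$.

First require
$$|\epsilon_k-e_k|\le\frac\delta{2\|a\|_1}\quad(1\le d(k)\le L),\qquad|\epsilon_k-e_k|\le d(k)^{1/\alpha}\quad(d(k)>L).\tag{5}$$
For $t\in\Lambda$ we have $|t-k|\ge d(k)$. So by (2), condition (5) implies (a) once $L$ is large. The requirements in (5) are independent, each has positive probability, and their failure probabilities are summable by A1. Thus (5) has probability at least some $q>0$.

Next let $t\notin\Lambda$ and $d=d(t)$. Split $Z_t=Z_t^{\rm in}+Z_t^{\rm out}$ according to whether the index of the innovation lies in $\Lambda$. Put $s_d=(\sum_{|j|\ge d}|a_j|^\alpha)^{1/\alpha}$, so that $\sum_d s_d<\infty$ by A2. For a suitable $C$, the bound $|Z_t^{\rm in}|\le Cs_d$ holds under the premise of (b). By Markov's inequality it also holds with unconditional probability at least $1/2$.

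The set $H_d=\{x:|h(x)|>d^{1/\tilde\alpha}\}$ consists of at most two half-lines. Let $\mathcal B_t$ be the event that $[Z_t^{\rm out}-Cs_d,Z_t^{\rm out}+Cs_d]$ meets $H_d$. Since the two parts of $Z_t$ are independent,
$$\tfrac12P(\mathcal B_t)\le P\big(\operatorname{dist}(Z_t,H_d)\le2Cs_d\big)\le P(|\tilde Z_0|>d^{1/\tilde\alpha})+4C\|p\|_\infty s_d .$$
The right side is summable in $d$. Choose $L'$ with $\sum_{d(t)>L'}P(\mathcal B_t)\le q/3$, and exclude these events. This gives (b) for $d(t)>L'$.

There remain $2L'$ sites. At these sites, (5) and the premise of (b) bound $|Z_t|$ by a constant. We must also keep $Z_t$ away from any finite endpoint of $I$. Fix $j$ with $a_j\ne0$. In the interior of the convex hull of $\operatorname{supp}\epsilon_0$, choose a compact interval $J$ that contains all $[e_k-r,e_k+r]$ and satisfies $P(\epsilon_0\notin J)\le q/(6L')$. Require $\epsilon_{t-j}\in J$ for each remaining $t$ with $t-j\notin\Lambda$.

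Under the premise of (b), $\epsilon_{t-j}\in J$ now holds for all remaining $t$. Essential suprema and infima add over independent summands, so these $Z_t$ lie in a fixed compact subset of $I$. There $h$ is bounded. This completes the construction, with $P(G_M)\ge q/3$.

*Step 2: lower bound.* Let
$$E_M=G_M\cap\{|Z_t-z_t|\le\delta\text{ for all }t\in\Lambda\}.$$
The vector $(Z-z)_\Lambda$ equals $T_M(\epsilon-e)_\Lambda$ plus the vector in (a). Hence $|\epsilon_k-e_k|\le2C_0\delta\le r$ on $E_M$ for all $k\in\Lambda$. Conditioning on the innovations outside $\Lambda$ gives
$$P(E_M)\ge\frac q3\,\frac{(2\delta)^M}{|\det T_M|}\prod_{k\in\Lambda}(f(e_k)-\vartheta).$$

*Step 3: upper bound.* On $E_M$, (4) and (b) give, for $m<k\le M-m$,
$$|\tilde\epsilon_k-\tilde e_k|\le\frac r2+C_2\sum_{|j|>m}|\tilde w_j||j|^{1/\tilde\alpha}.$$
By (2), this is at most $r$ for a fixed large $m$. Also $\tilde Z_t\in[h(z_t-\delta),h(z_t+\delta)]$ for $t\in\Lambda$. We bound the probability of these two consequences of $E_M$ by conditioning on $(\tilde\epsilon_k)_{k\notin\Lambda}$:
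$$P(E_M)\le\frac{(2\delta)^M\prod_{t\in\Lambda}(h'(z_t)+\vartheta)}{|\det\tilde T_M|}\;\|\tilde f\|_\infty^{2m}\prod_{m<k\le M-m}(\tilde f(\tilde e_k)+\vartheta).$$

Compare the two bounds and raise them to the power $N/M$. Letting $M\to\infty$ and then $\vartheta\to0$ proves (3). ∎

The components of $\Omega_N$ are the open polyhedra $A_N(J_1\times\dots\times J_N)$, where the $J_k$ are components of $O$. The normals of their facets are rows of $W_N$.

**Corollary 1.** Suppose B. Then $h$ is a $C^1$ diffeomorphism of $S$ onto $\tilde S$, and $h(\Omega_N)=\tilde\Omega_N$ for all $N$.

*Proof.* $\Omega_N$ is the set of points near which the density of $A_N\epsilon$ is essentially bounded away from zero. So Theorem 1 gives $h(\Omega_N\cap S_0^N)=\tilde\Omega_N\cap\tilde S_0^N$. By symmetry, it remains to show $S_0=S$.

Suppose $x\in S\setminus S_0$. Then $h(x-)\notin\tilde S$. For large $N$, Lemma 1 provides a box $(x-\delta,x)\times\prod_{t\ne0}I_t$ inside $\Omega_N\cap S_0^N$. Its image lies in one component of $\tilde\Omega_N$, whose boundary must contain $\{h(x-)\}\times\prod_{t\ne0}h(I_t)$. That component therefore has a facet normal to a coordinate axis. This is impossible, because $\tilde w^{(N)}$ has at least two taps for large $N$. ∎

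## 3 Identification of transfer function

In this section, "large $N$" includes the requirement that $w^{(N)}$ has at least three taps if $w$ does, and exactly two if $w$ has two. The same applies to $\tilde w$. If $w$ has two taps, their absolute values differ, because $W$ has no zero.

### 3.1 Positive innovation densities

**Theorem 2.** Suppose B and $O=\tilde O=\mathbb R$. Then $h$ is affine.

*Proof.* Suppose it is not. Here $h$ is a diffeomorphism of $\mathbb R$, and $\nu=\log f$ and $\tilde\nu=\log\tilde f$ have locally bounded variation. Write $e=W_Nz$ and $\tilde e=\tilde W_Nh(z)$. Theorem 1 gives, almost everywhere,
$$\sum_k\nu(e_k)=\sum_k\tilde\nu(\tilde e_k)+\sum_k\log h'(z_k)+c_N.\tag{6}$$
For $N=1$ this reads
$$\log h'=\nu-\tilde\nu\circ h.\tag{7}$$

*Step 1: smoothness.* We use the standard device of regularizing a functional equation by integration [14]. Fix a large $N$, and regard $z$ and $\tilde e$ as functions of $e=(e_0,e')$. Each $z_k$ has nonzero gradient in $e'$.

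We claim that for each $e_0$ there is an $e'$ at which every $\tilde e_k$ also has nonzero gradient in $e'$. The closed sets $\{e':\nabla_{e'}\tilde e_k=0\}$ are disjoint, since $e\mapsto\tilde e$ is a diffeomorphism. If they cover $\mathbb R^{N-1}$, one of them is the whole space. The vectors $(\tilde w^{(N)}_{k-t}h'(z_t))_t$ and $(w^{(N)}_{-t})_t$ are then proportional on the entire hyperplane $(W_Nz)_0=e_0$. So $h'(z_s)/h'(z_t)$ is constant on it whenever $w^{(N)}_{-s}w^{(N)}_{-t}\ne0$.

With three or more taps, $(z_s,z_t)$ is unrestricted, and $h'$ is constant. With two taps, $h'\circ\tau=ch'$ for an affine contraction $\tau$. The fixed point of $\tau$ gives $c=1$, and iteration again makes $h'$ constant. Both conclusions are excluded, which proves the claim.

Now let $\xi(e_0,e')$ be $C^m$, $m\ge1$, with one partial derivative in $e'$ nonzero on a small box. Let $\psi(e')$ be a smooth probability density supported there. By the implicit function theorem, $\int1\{\xi\ge y\}\psi\,de'$ is $C^m$ in $(e_0,y)$. Integrating against $d\phi(y)$ shows that $\int\phi(\xi)\psi\,de'$ is $C^m$ in $e_0$ for every $\phi$ of locally bounded variation.

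By (7), $\log h'$ is such a function. So if $h\in C^m$, integrating (6) against $\psi$ shows that $\nu$ has a $C^m$ version. The same holds for $\tilde\nu$ by symmetry, and then $h\in C^{m+1}$ by (7). Thus $h$, $\nu$ and $\tilde\nu$ are smooth.

*Step 2: spectral identities.* Put
$$P_n=\nu^{(n)},\qquad Q_n=(h')^n\,\tilde\nu^{(n)}\circ h,\qquad\beta=h''/h'.$$
Then $Q_n'=Q_{n+1}+n\beta Q_n$.

Substitute (7) in (6). Differentiate at a constant vector $z$ in the directions $(e^{it\omega_l})_t$, $l=1,\dots,n$, where $\omega_l\in2\pi\mathbb Z/N$ and $\sum\omega_l=0$. The chain rule gives
$$P_n\Big(\prod_lW(\omega_l)-1\Big)=\sum_{\mathcal P}\big(\tilde\nu^{(|\mathcal P|)}\circ h\big)\Big(\prod_{b\in\mathcal P}h^{(|b|)}\Big)\Big(\prod_{b\in\mathcal P}\tilde W(\omega_b)-1\Big).\tag{8}$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$, and $\omega_b=\sum_{l\in b}\omega_l$. As $N$ is arbitrary, (8) holds by continuity for all real frequencies with sum zero.

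Define
$$B(x,y)=W(x)W(y)\overline{W(x+y)},\qquad\Sigma(x,y)=|W(x)|^2+|W(y)|^2+|W(x+y)|^2-3.$$
The cases $n=2$ and $n=3$ of (8) are
$$P_2(|W|^2-1)=Q_2(|\tilde W|^2-1),\tag{9}$$
$$P_3(B-1)=Q_3(\tilde B-1)+\beta Q_2\tilde\Sigma.\tag{10}$$
Neither $P_2$ nor $Q_2$ vanishes identically, since $f$ and $\tilde f$ are integrable. Hence $|W|\equiv1$ if and only if $|\tilde W|\equiv1$.

*Step 3: the case $|W|\not\equiv1$.* By (9), $P_2=\kappa Q_2$ and $\tilde\Sigma=\kappa\Sigma$ for a constant $\kappa\ne0$. Let $u=1/h'$. Differentiating (7) twice gives $P_2-Q_2=\beta\nu'+\beta'-\beta^2$, that is,
$$(fu')'=(1-\kappa)Q_2fu.\tag{11}$$
The variable $s=\int_0^x1/f$ ranges over all of $\mathbb R$, and $d^2u/ds^2=f\cdot(fu')'$. A positive concave function on $\mathbb R$ is constant. So we reach a contradiction once the right side of (11) is shown to be nonpositive.

If $P_2$ has no zero, integrability forces $P_2<0$ and $Q_2<0$, so $\kappa>0$. Exchanging the processes replaces $\kappa$ by $1/\kappa$. We may thus assume $\kappa\le1$, and we are done.

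Suppose $P_2$ has a zero. We show that $\kappa=1$. With $\Gamma=(\tilde B-1)/\kappa$, equation (10) becomes
$$P_2'\,(B-1-\Gamma)=\beta P_2\,(\Sigma-2\Gamma).$$
If $B-1-\Gamma\ne0$ at some pair of frequencies, then $P_2$ solves a homogeneous linear differential equation, and its zero forces $P_2\equiv0$. Therefore $\Gamma=B-1$, and
$$\beta P_2\,(\Sigma-2B+2)\equiv0.\tag{12}$$

We claim that $\Sigma\not\equiv2B-2$. Otherwise $B$ is real. It never vanishes and $B(0,0)=1$, so $B=|B|$. With $V=|W|$, the identity $\Sigma=2B-2$ then reads
$$\big(V(x+y)-V(x)V(y)\big)^2=(1-V(x)^2)(1-V(y)^2).$$
Thus every point where $V=1$ is a period of $V$. Let $\omega_0$ be the least positive period of the nonconstant function $V$. For $0<x<\omega_0/2$ we have $V(2x)\ne1$, so taking $y=x$ gives $V(2x)=2V(x)^2-1$. Letting $x\to\omega_0/2$ yields $V(\omega_0/2)=1$, which contradicts the minimality of $\omega_0$.

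Hence (12) gives $\beta P_2\equiv0$. On an interval where $P_2\ne0$ we have $u'=0$, and (11) gives $\kappa=1$.

*Step 4: the case $|W|\equiv|\tilde W|\equiv1$.* If $B\equiv1$, then $W$ is a character and $w$ has one tap. So $B\not\equiv1$, and likewise $\tilde B\not\equiv1$. Since $\tilde\Sigma=0$, (10) shows that $P_3$ and $Q_3$ have the same zeros. Also $P_3\not\equiv0$, for otherwise $Z$ would be Gaussian white noise.

Apply (8) with $n=4$ at the frequencies $(x,-x,y,-y)$. Only partitions with three blocks contribute, and
$$0=\beta Q_3\,\big(2\operatorname{Re}\tilde B(x,y)+2\operatorname{Re}\tilde B(x,-y)-4\big).$$
The bracket is negative somewhere, because $|\tilde B|=1$ and $\tilde B\not\equiv1$. So $\beta P_3\equiv0$.

Take a point where $\beta\ne0$, and let $J$ be the component of the interior of $\{P_3=0\}$ containing it. Then $J$ has a finite endpoint $b$. This endpoint is a limit of points of the open set $\{P_3\ne0\}$, on which $\beta=0$. So $h''$ vanishes to infinite order at $b$.

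On the other hand, $\nu$ is quadratic on $J$ and $\tilde\nu$ is quadratic on $h(J)$. By (7), $h|_J$ solves an analytic differential equation and extends analytically across $b$. Hence $h''=0$ on $J$, a contradiction. ∎

### 3.2 Innovation densities with zeros

**Theorem 3.** Suppose B and $O\ne\mathbb R$. Then $\tilde O\ne\mathbb R$, $\tilde a=a$, and $h'$ is constant on $S$.

*Proof.* Take $N$ large and a component $\Pi=A_N(J_1\times\dots\times J_N)$ of $\Omega_N$. Every $J_k$ has a finite endpoint. Replacing one $J_k$ by such an endpoint gives a relatively open facet $\Phi$.

Each coordinate $z_t$ is nonconstant on $\Phi$, because $a^{(N)}$ has at least two taps. Its values on $\Phi$ are therefore also taken on $\Pi$, so $\Phi\subset S^N$. By Corollary 1, $h$ maps $\Phi$ into the smooth part of the boundary of a component of $\tilde\Omega_N$, and hence into a single facet. Thus $\tilde O\ne\mathbb R$. Comparing normals, for some $k'$,
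$$(\tilde w^{(N)}_{k'-t}h'(z_t))_t\ \text{ is proportional to }\ (w^{(N)}_{k-t})_t\quad\text{for all }z\in\Phi.\tag{13}$$

Steps 1 and 2 show that $h'$ is locally constant on $S$.

*Step 1: three or more taps in $w$.* If $s\neq t$ and $w^{(N)}_{k-s}w^{(N)}_{k-t}\ne0$, then $(z_s,z_t)$ ranges over an open set as $z$ ranges over $\Phi$. By (13), $h'$ is locally constant on $z_s(\Phi)$.

Given $x\in S$, choose $z\in\Omega_N$ with $z_0=x$, and two indices $k_1,k_2$ with $w^{(N)}_{k_i}\ne0$. Vary only $(e_{k_1},e_{k_2})$ in the rectangle $J_{k_1}\times J_{k_2}$, which contains no full line. If $z_0$ is constant on this rectangle, then $x\in z_0(\Phi)$ for a facet of index $k_1$. Otherwise, for each $x'\ne x$ near $x$, the line $z_0=x'$ avoids the corners and crosses an open side. Then $x'\in z_0(\Phi)$ for a facet of index $k_1$ or $k_2$. In either case the continuous function $h'$ is constant near $x$.

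*Step 2: two taps in $w$.* Let the taps be at distance $d$. By (13) for all large $N$, $\tilde w$ also has two taps at distance $d$. After reversing time if necessary, the pair $(X,X')=(Z_0,Z_d)$ satisfies
$$X'=\rho X+(1-\rho)\epsilon,\qquad0<|\rho|<1,$$
where $\epsilon$ has density $f$ and is independent of $X$. The second process is an autoregression with $0<|\tilde\rho|<1$, running in either the same or the opposite direction.

*Same direction.* Here $h(X')=\tilde\rho h(X)+(1-\tilde\rho)\tilde\epsilon$ with $\tilde\epsilon$ independent of $X$. Given $X=x$, $\tilde\epsilon$ is an increasing function of $\epsilon$ carrying $f$ to $\tilde f$. That function is unique, so it does not depend on $x$. Differentiating in $x$ gives
$$\rho h'(\rho x+(1-\rho)e)=\tilde\rho h'(x),\qquad x\in S,\ e\in O.$$
Hence $h'$ is constant on each open set $\rho x+(1-\rho)O$. These sets cover $S$.

*Opposite direction.* Here
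$$h(X)=\tilde\rho h(X')+(1-\tilde\rho)\tilde\epsilon,\qquad\tilde\epsilon\text{ independent of }X'.\tag{14}$$
We show that this is impossible. Let $b$ be a finite endpoint of a component of $O$, and put $\tau(x)=\rho x+(1-\rho)b$.

For $x\in S$, use the construction in Lemma 1(3), setting equal to $b$ the innovation that leads from $X$ to $X'$. It gives a point of a facet with $z_0=x$ and $z_d=\tau(x)$. Thus $\tau(S)\subset S$, and (13) yields
$$h'(x)=\rho\tilde\rho\,h'(\tau(x)).\tag{15}$$
For an interval $J\subset S$ of finite positive length, $h(\tau^nJ)$ therefore has length $|\tilde\rho|^{-n}|h(J)|$, while $\tau^nJ$ shrinks to $b$. So $h$ is unbounded near $b$, and $b$ is an endpoint of $I$.

This holds for every such $b$, so $O=S=I$. Since $h(O)=\tilde O\ne\mathbb R$, the set $O$ is a half-line. After translations, and a change of both signs if necessary,
$$O=(0,\infty),\qquad\tilde O=(-\infty,0),\qquad\rho,\tilde\rho>0.$$
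Now (15) gives $h(x)=\tilde\rho h(\rho x)$, and $xh'(x)\to\infty$ as $x\downarrow0$.

Choose $n$ with $\tilde\rho^n\le1-\tilde\rho$, and put $c=\rho^n$. We have $h(X)\le(1-\tilde\rho)\tilde\epsilon$ by (14), and $\tilde\epsilon\overset d=h(\epsilon)$ by Theorem 1. Therefore
$$F(x)\ge P\big(h(\epsilon)\le\tilde\rho^{-n}h(x)\big)=P(\epsilon\le cx).\tag{16}$$

Choose $C$ with $P(|\tilde\epsilon|\le C)\ge1/2$. On the event $\{X'\le x,\ |\tilde\epsilon|\le C\}$ we have $X\le X'/\rho\le x/\rho$. Also $h(X'/\rho)-h(X)\le C$ by (14). Hence
$$\frac{1-\rho}\rho\,\epsilon=\frac{X'}\rho-X\le\frac C{\inf_{(0,x/\rho]}h'}=o(x).$$
For small $x$, independence and (16) give
$$\tfrac12F(x)\le F(x/\rho)\,P(\epsilon\le cx)\le F(x/\rho)F(x).$$
This is false as $x\downarrow0$, since $F(x)>0$ and $F(x/\rho)\to0$.

*Step 3: the filter and the slope.* On each component $\Pi$, the matrix $D=\operatorname{diag}(h'(z_t))$ is now constant. So $e\mapsto\tilde e$ is an affine bijection between two boxes containing no lines, with linear part $\tilde W_NDA_N$. It maps facets to facets. Hence this matrix is monomial: it has one nonzero entry in each row and column.

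If $\Pi$ contains a constant vector, then $D$ is scalar. Thus the periodization of $\tilde w*a$ has one tap for all large $N$, and so does $\tilde w*a$ itself. Our normalization gives $\tilde a=a$.

For general $\Pi$, the monomial matrix $W_NDA_N$ has only positive eigenvalues, so it is a diagonal matrix $D'$. From $DA_N=A_ND'$ we get $h'(z_t)=D'_{kk}$ whenever $a^{(N)}_{t-k}\ne0$. If $d$ is the distance between two taps of $a$, it follows that $h'(z_{t+d})=h'(z_t)$ on $\Omega_N$ for all large $N$.

Finally, let $x,x'\in S$. Place the two finite patterns supplied by Lemma 1(3) at distance $md$, and periodize. As $m$ and $N$ grow, we obtain $z\in\Omega_N$ with $(z_0,z_{md})$ arbitrarily close to $(x,x')$. So $h'(x)=h'(x')$. ∎

### 3.3 Main result

**Theorem 4.** Let $Z$ and $\tilde Z$ satisfy A1 and A2, and let $g$ and $\tilde g$ be strictly increasing. Suppose that $Y=g(Z)$ is not i.i.d. and has the same law as $\tilde g(\tilde Z)$.

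1. $h'$ equals one constant $\lambda>0$ throughout $S$.
2. If $f$ is not Gaussian, then $\tilde a=a$. If $f$ is Gaussian, then $|\tilde A|=|A|$.
3. Suppose that the support of $Y_0$ is an interval, or that $S$ is an interval. Then for some $\mu$,
$$\tilde Z\overset d=\lambda Z+\mu,\qquad\tilde\epsilon_0\overset d=\lambda\epsilon_0+\mu,\qquad g(x)=\tilde g(\lambda x+\mu)\ \text{ for a.e. }x\in S.$$

Equality of the ordinal pattern probabilities is enough for parts 1 and 2. When $S$ is an interval, it is also enough for the first two identities of part 3.

*Proof.* Assumption B holds, so part 1 follows from Theorems 2 and 3.

Part 2 is contained in Theorem 3 unless $O=\tilde O=\mathbb R$. In that case $h$ is affine, and Theorem 1 shows that $\tilde W_NA_N\epsilon$ has independent coordinates. The Darmois–Skitovich theorem [15, Theorem 3.1.1] says that a variable entering two independent linear forms in independent variables is Gaussian. For non-Gaussian $f$, the matrix $\tilde W_NA_N$ is therefore monomial for all $N$, and $\tilde a=a$ as before. For Gaussian $f$, compare spectral densities, using $\tilde\epsilon_0\overset d=h(\epsilon_0)$.

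For part 3, $h$ is affine on $S$ if $S$ is an interval. If instead the support of $Y_0$ is an interval, then so are those of $Z_0$ and $\tilde Z_0$, because a strictly increasing function preserves gaps. Then $h$ is continuous on $I$ and $I\setminus S$ is locally finite, so $h$ is again affine.

Lemma 2 and Theorem 1 now give the first two identities. For the third, $g$ and $\tilde g\circ h$ are increasing and send $Z_0$ to the same law, so they agree almost everywhere on $S$. ∎

This answers Examples 1 and 3. For Example 2, one would like to assume nothing about the distribution of the recovered i.i.d. sequence.

**Corollary 2.** Suppose A1–A3 and that $Z$ is not i.i.d. Let $v$ be an increasing $C^2$ function with $v'$, $1/v'$ and $v''$ bounded. Let $\tilde w$ and its inverse satisfy A2 with the same $\alpha$. If $\tilde w*v(Z)$ is i.i.d., then $v'$ is constant on $S$. If also $f$ is not Gaussian, then $\tilde w*a$ has one tap.

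*Proof.* By Theorem 4, it suffices to verify A1 for $\eta=(\tilde w*v(Z))_0$. The moment condition holds because $v$ grows at most linearly.

Choose $t$ with $\tilde w_{-t}\ne0$. Adding $s$ to $Z_t$ alone adds $sw_{k-t}$ to each $\epsilon_k$. This changes the law of $Z$ by at most $|s|\,\|w\|_1\mathrm{TV}(f)$ in variation norm. Apply this bound to $\phi(\eta)/v'(Z_t)$ with $\phi\in C_c^1$, and let $s\to0$:
$$\Big|E\Big[\tilde w_{-t}\phi'(\eta)-\phi(\eta)\frac{v''(Z_t)}{v'(Z_t)^2}\Big]\Big|\le C\|\phi\|_\infty.$$
Thus $|E\phi'(\eta)|\le C'\|\phi\|_\infty$. So $\eta$ has a density of finite total variation, which is in particular bounded. ∎

## 4 Estimation with unknown input distribution

We keep the quantile estimator of [1] and estimate $F$ from the ranks. Fix $\alpha$. Let $\Theta$ be the set of all $\theta=(a,f)$ satisfying A1–A3, with location and scale fixed by $F_\theta(-1)=1/4$ and $F_\theta(1)=3/4$. Define the penalty
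$$K(\theta)=\sum_j(1+|j|)(|a_j|^\alpha+|w_j|^\alpha)+E|\epsilon_0|^\alpha+\mathrm{TV}(f).$$

For a permutation $\sigma$ of $\{1,\dots,m\}$, let $\pi_\theta(\sigma)$ be the probability of the corresponding pattern. Put
$$\hat\pi_n(\sigma)=\frac1n\sum_{t=0}^{n-m}1\{Y_{t+\sigma(1)}<\dots<Y_{t+\sigma(m)}\},\qquad\Delta(\pi,\pi')=\sum_{m\ge2}\frac1{2^mm!}\sum_\sigma|\pi(\sigma)-\pi'(\sigma)|.$$

Let $\hat\theta_n$ minimize $\Delta(\hat\pi_n,\pi_\theta)+n^{-1/5}K(\theta)$ over $\Theta$ to within $1/n$. With $\xi_n^Y$ the sample quantile function, define
$$\hat g(x)=\xi_n^Y\big(F_{\hat\theta_n}(x)\big).$$

**Theorem 5.** Suppose that the true parameter $\theta_0$ lies in $\Theta$, that $Z$ is not i.i.d., and that $S$ is an interval. Then almost surely $F_{\hat\theta_n}\to F$ uniformly, and $\hat g(x)\to g(x)$ at every continuity point $x\in S$ of $g$. If $g$ is continuous, the convergence is uniform on compact subsets of $S$.

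*Proof.* In $Z_1,\dots,Z_m$, discard the innovations with indices outside $[1-L,m+L]$. For large $L$, the differences of the truncated variables have uniformly bounded densities, and they are independent of the discarded parts. Since $\min(1,|x|)\le|x|^\alpha$, truncation changes the pattern with probability at most $Cm^2\sum_{|j|>L}|a_j|^\alpha$.

This bound is summable in $L$, and truncated blocks that use disjoint innovations are independent. Hence $\operatorname{Var}\hat\pi_n(\sigma)\le Cm^2/n$. The bias is at most $m/n$, so
$$E\Delta(\hat\pi_n,\pi_{\theta_0})^2\le C/n.$$
The Borel–Cantelli lemma gives $\Delta(\hat\pi_n,\pi_{\theta_0})=O(n^{-1/5})$ almost surely along the squares. Between consecutive squares, $\hat\pi_n$ changes by $O(n^{-1/2})$, so the bound holds for all $n$. Comparing $\hat\theta_n$ with $\theta_0$ yields
$$K(\hat\theta_n)=O(1),\qquad\Delta(\pi_{\hat\theta_n},\pi_{\theta_0})\to0.$$

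Any sequence with bounded $K$ has a subsequence along which $a$ and $w$ converge in $\ell^1$. By Helly's theorem and the moment bound, we may assume that $f$ converges in $L^1$ as well. The limit $\theta^*$ has finite $K$.

Along this subsequence the tails of the series in (1) are uniformly small in probability, so finite-dimensional laws converge weakly. The limit has continuous marginals and no ties. Therefore $F_\theta$ converges uniformly, $\theta^*\in\Theta$, and the pattern probabilities converge.

Every limit point of $(\hat\theta_n)$ thus has the same pattern probabilities as $\theta_0$. Theorem 4 and the quartile normalization give $F_{\theta^*}=F$. Hence $F_{\hat\theta_n}\to F$ uniformly.

Finally, $\xi_n^Y=g\circ\xi_n^Z$. By the ergodic theorem, $\xi_n^Z\to F^{-1}$ uniformly on compact subsets of $(0,1)$. The assertions about $\hat g$ follow. ∎

**Remark.** By the formula for $S$ in Lemma 1, $S$ is an interval whenever $O$ is. This covers normal, Student, Cauchy, Laplace, exponential and uniform innovations.

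## 5 Examples

**Example 4 (moving averages).** The dependent-data simulations of [1] use $a_j\propto0.9^j$ for $0\le j\le10$, with normal innovations. The zeros of the filter polynomial have modulus $1/0.9$, so Theorem 5 applies. Up to the location and scale of the input, a strictly increasing transfer function can be recovered without knowing the coefficients, the order, or that the innovations are normal.

**Example 5 (uncorrelated input).** Let $|A|\equiv1$, with at least two taps and innovations of finite variance. Then $Z$ is uncorrelated. With normal innovations it is i.i.d., and $g$ is not identifiable. With any other density satisfying A1, $Z$ is not i.i.d. [5], and Theorem 4 applies.

**Example 6 (gaps in the support).** Let $\zeta_t$ be i.i.d. with a smooth density supported on $[0,1]$, and let $b_t\in\{0,1\}$ be independent fair coin tosses. Put
$$\epsilon_t^{(c)}=\zeta_t+cb_t,\qquad Z_t^{(c)}=\epsilon_t^{(c)}+2\epsilon_{t-1}^{(c)}.$$
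Then $Z_t^{(c)}\in[ck,ck+3]$ with $k=b_t+2b_{t-1}$. Take a smooth strictly increasing $v$ with $v(x)=x+k$ on $[4k,4k+3]$ for $k=0,\dots,3$. Then $v(Z^{(4)})=Z^{(5)}$, although $v$ is not affine on the support.

So the support condition in Theorem 4(3) cannot be removed. By part 1, the lengths of the gaps are the only further information that can be lost. Disconnected supports are also a known obstruction for finite mixtures [16].

## 6 Conclusion

For short-range dependent linear input with an invertible filter, serial dependence replaces knowledge of the input distribution. When the support of the output has no gaps, the law of the output determines the transfer function and the innovation distribution up to location and scale. Outside the Gaussian case it determines the filter as well.

Filters whose frequency response vanishes, long-memory inputs and unbounded innovation densities are not covered. The estimator of Section 4 is proved consistent only. Its rate, its efficient computation, and confidence bands for $g$ with unknown $F$ remain open.
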